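# The Complexity of Stackelberg-Pareto Synthesis for Every Fixed ω-Regular Type of Objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Stackelberg-Pareto synthesis, a leader commits to a strategy in a game on a graph and must win every play that is Pareto-optimal for a follower with several objectives. Bruyère, Fievet, Raskin and Tamines studied this problem for nine classical kinds of ω-regular objectives. We classify its complexity for every pair of fixed ω-regular languages $K$ and $L$. The leader's objective is obtained from $K$ by labelling the vertices, each objective of the follower is obtained in the same way from $L$, and the number of objectives is part of the input. The problem is in P if $K$ depends only on the first letter or $L$ only on the first two letters. In every other case it is NP-complete, EXPTIME-complete or NEXPTIME-complete. All three cases occur, and they are separated by explicit, decidable properties of $L$ alone.

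## 1. Introduction

Games on graphs model a system that interacts with its environment. The zero-sum version assumes that the environment only wants the system to fail. This is often too pessimistic, because an environment usually has goals of its own.

Stackelberg-Pareto games [5, 3] take such goals into account. Player 0, the leader, commits to a strategy. Player 1, the follower, has $t$ objectives, and picks a play whose set of satisfied objectives is maximal among those that this strategy allows. The *Stackelberg-Pareto synthesis problem* (SPS problem) asks whether the leader has a strategy that wins all these plays.

Bruyère, Fievet, Raskin and Tamines [3] proved that the problem is NEXPTIME-complete for reachability, safety, Boolean Büchi, parity, Muller, Streett and Rabin objectives. They also proved that it is NP-complete for Büchi objectives, and NP-hard and in NEXPTIME for co-Büchi objectives. This list does not tell us which property of an objective governs the complexity, or whether other complexities are possible.

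**Contributions.** We answer both questions. A *type* of objective is an arbitrary ω-regular language, and an objective of that type is given by labelling the vertices with letters. Theorem 1 classifies the SPS problem for every fixed type $K$ of the leader and every fixed type $L$ of the follower. Table 1 summarizes it.

Three properties of $L$ matter:

- $L$ is $G_\delta$ if a deterministic Büchi automaton recognizes it.
- $L$ is *forgetful* if changing a single letter at a late enough position never affects membership.
- $L$ is *local* if membership depends only on a bounded prefix and on the bounded windows that recur, together with their positions modulo a constant.

**Table 1.** Complexity of the SPS problem when $K$ is not determined by the first letter and $L$ is not determined by the first two letters.

| Type $L$ of the follower | Examples | Complexity |
|---|---|---|
| $G_\delta$ and local | Büchi; intersection of two Büchi conditions; infinitely many factors $ab$ | NP-complete |
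| $G_\delta$, forgetful, not local | infinitely many factors in $ac^*a$, over $\{a,b,c\}$ | EXPTIME-complete |
| not $G_\delta$, or not forgetful | reachability; safety; request-response; co-Büchi | NEXPTIME-complete |

The first row extends the Büchi case of [3] to a whole class of types, against any type of leader. The second row is a complexity that none of the nine classical kinds has. The third row shows that every remaining type is as hard as possible. It contains the co-Büchi case, for which the bounds of [3] do not match, and it implies all the NEXPTIME lower bounds of [3].

Two ingredients are central. First, for forgetful $G_\delta$ types, a Baire category argument shows that polynomially many plays suffice to witness a solution (Lemma 13). Second, every such type that is not local can simulate a rewritable memory cell (Lemma 7). We do not assume that $L$ is prefix-independent or has a neutral letter.

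**Related Work.** The closest work is [3], and we use several of its ideas:

- splitting a solution into witnesses and punishing strategies;
- merging witnesses that share a recurring vertex, done there for Büchi objectives;
- the reduction from Set Cover;
- encoding a succinct covering problem by domination of payoffs, with a budget enforced by counting paths.

Quantitative reachability versions of the SPS problem are studied in [2, 4], and the associated verification problem in [6]. Rational synthesis [11, 9] has several followers, who play an equilibrium. These papers treat particular kinds of objectives or specification formalisms. Classifying all fixed types is in the spirit of Schaefer's dichotomy [15].

Our algebraic tools are standard [14, 16]. Lemma 6 is a semigroup form of Landweber's characterization of $G_\delta$ languages [12]. The proof of Lemma 7 adapts two classical ideas: inserting idempotents in long words, as for locally testable languages [7], and characterizing shifts of finite type by overlapping words [13]. Generic paths, used in Lemma 12, are familiar from the topological view of fairness [17].

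**Structure.** Section 2 defines the problem and states the main theorem. Section 3 analyses ω-regular types. Sections 4 and 5 prove the upper and lower bounds, and Section 6 concludes.

## 2. Preliminaries and Main Result

### 2.1 Preliminaries

**Arenas and Strategies.** An *arena* $G=(V,V_0,V_1,E,v_0)$ is a finite directed graph without dead ends, with an initial vertex $v_0$ and a partition of $V$ between the two players. A *play* is an infinite path from $v_0$, and a *history* is a nonempty finite prefix of a play. A *strategy* of Player $i$ picks a successor after each history that ends in $V_i$. A play is *consistent* with it if it follows these picks.

We write $\mathrm{Inf}(\rho)$ for the set of vertices that occur infinitely often in $\rho$. A set of vertices is *strongly connected* if it induces a strongly connected graph with at least one edge.

**Objectives.** An *objective* is a set of plays. A parity objective requires the least priority seen infinitely often to be even. Every ω-regular language is recognized by a deterministic parity automaton (DPA), and contains an ultimately periodic word if it is nonempty.

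A set is $G_\delta$ if it is a countable intersection of open sets. For ω-regular languages this agrees with the description in the introduction [12]. The set $\mathrm{Fin}$ of binary sequences with finitely many 1s is not $G_\delta$.

**Zero-Sum Games.** We use two known results.

- **(F1)** [3, Section 3.2] Consider a zero-sum game with $n$ vertices whose objective is a Boolean formula $\phi$ over $m$ conditions of the form "$T_j$ is visited infinitely often". It can be solved in time $\mathrm{poly}(n,|\phi|)\cdot 2^{\mathrm{poly}(m)}$.
- **(F2)** [18] A player with a Rabin objective has a single memoryless strategy that wins from his whole winning region. Finite unions of parity and co-Büchi objectives are Rabin objectives.

### 2.2 The SPS Problem for Fixed Types

An *SP game* consists of an arena, an objective $\Omega_0$ for Player 0, and objectives $\Omega_1,\dots,\Omega_t$ for Player 1. A play is *won* if it lies in $\Omega_0$, and *lost* otherwise. Its *payoff* is $\mathrm{pay}(\rho)=\{i\ge1:\rho\in\Omega_i\}$.

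A strategy $\sigma_0$ of Player 0 is a *solution* if every consistent play whose payoff is maximal for inclusion, among consistent plays, is won. Equivalently, the payoff of each lost consistent play is strictly included in the payoff of another consistent play.

Let $L\subseteq\Sigma^\omega$ be ω-regular. An *objective of type $L$* has the form $\{\rho:\lambda(\rho)\in L\}$ for a labelling $\lambda:V\to\Sigma$.

**Definition.** Fix ω-regular languages $K$ and $L$. An instance of $\mathrm{SPS}(K,L)$ is an arena with labellings $\lambda_0,\dots,\lambda_t$, which define $\Omega_0$ of type $K$ and $\Omega_1,\dots,\Omega_t$ of type $L$. The question is whether a solution exists.

**Properties of Types.** Positions in words are numbered from 0.

- $L$ is *$j$-bounded* if membership in $L$ depends only on the first $j$ letters.
- A position $n$ is *pivotal* if some word in $L$ and some word outside $L$ differ only at $n$. The language $L$ is *forgetful* if it has finitely many pivotal positions.
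- Let $\mathrm{Rec}_k(\alpha)$ be the set of pairs $(n \bmod k,\ \alpha_n\cdots\alpha_{n+k-1})$ that arise for infinitely many $n$. The language $L$ is *$k$-local* if the membership of $\alpha$ depends only on its first $k$ letters and on $\mathrm{Rec}_k(\alpha)$. It is *local* if it is $k$-local for some $k\ge1$.

A $k$-local language is forgetful, and it is $k'$-local for every positive multiple $k'$ of $k$.

**Theorem 1.** *Let $K$ and $L$ be ω-regular. If $K$ is 1-bounded or $L$ is 2-bounded, then $\mathrm{SPS}(K,L)$ is in P. Otherwise, under polynomial-time many-one reductions, it is*

- *(a) NP-complete if $L$ is $G_\delta$ and local;*
- *(b) EXPTIME-complete if $L$ is $G_\delta$ and forgetful, but not local;*
- *(c) NEXPTIME-complete if $L$ is not $G_\delta$ or not forgetful.*

*Given DPAs for $K$ and $L$, one can decide which case holds.*

The theorem follows from Proposition 8 and Theorems 9 and 14.

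**Example 2.** Read $a$ as a request, $b$ as a grant and $c$ as an idle step. Let $L$ say that infinitely often a request is repeated before a grant, that is, infinitely many factors lie in $ac^*a$. This language is $G_\delta$ and has no pivotal position.

Given $k$, choose $N\ge k$ such that $k$ divides $N+1$. The words $(ac^Nbc^N)^\omega\notin L$ and $(ac^Nbc^Nac^N)^\omega\in L$ have the same first $k$ letters and the same set $\mathrm{Rec}_k$. So $L$ is not local, and $\mathrm{SPS}(L,L)$ is EXPTIME-complete. ∎

Case (b) does not occur for Muller conditions.

**Corollary 3.** *Let $K$ be ω-regular and not 1-bounded. Let $\mathcal F$ contain some, but not all, of the nonempty subsets of $\Sigma$. Let $L$ consist of the words whose set of recurring letters lies in $\mathcal F$. Then $\mathrm{SPS}(K,L)$ is NP-complete if $\mathcal F$ is closed under supersets, and NEXPTIME-complete otherwise.*

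*Proof.* The language $L$ is 1-local and not 2-bounded. If $\mathcal F$ is closed under supersets, then $L$ is a positive Boolean combination of Büchi conditions, so it is $G_\delta$.

Otherwise take $X\subset Y$ with $X\in\mathcal F$ and $Y\notin\mathcal F$. Substitute a word listing $X$ for 0 and a word listing $Y$ for 1. This map is continuous and the preimage of $L$ is $\mathrm{Fin}$, so $L$ is not $G_\delta$. ∎

## 3. Useful Properties about the Types

This section derives a gadget from the failure of each of the three properties. Fix a DPA $\mathcal A$ for $L$, with state set $Q$.

### 3.1 Types That Are Not Forgetful

Such a type can record one bit at an arbitrarily late time.

**Lemma 4.** *If $L$ is not forgetful, there are finite words $y,z,y'$ with $z$ nonempty, letters $c_0,c_1$, and an ultimately periodic word $\gamma$ such that, for all $j\ge0$,*
$$yz^jy'c_1\gamma\in L\qquad\text{and}\qquad yz^jy'c_0\gamma\notin L .$$

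*Proof.* Take a pivotal position $n\ge|Q|$. There are $w\in\Sigma^n$ and letters $c_0,c_1$ such that $\{\gamma: wc_1\gamma\in L,\ wc_0\gamma\notin L\}$ is nonempty. This set is ω-regular, so it contains an ultimately periodic word. The run of $\mathcal A$ on $w$ repeats a state, so $w=yzy'$ where $z$ labels a nonempty loop. ∎

### 3.2 Forgetful Types

In Sections 3.2 and 3.3, the language $L$ is forgetful.

**Blocks.** For $w\in\Sigma^+$, let $h(w)$ map each state $q$ to two data: the state reached from $q$ on $w$, and the least priority entered on the way. Then $h$ is a morphism into a finite semigroup, with the following property.

> **(∗)** If $h(x_j)=h(y_j)$ for all $j$, then $x_0x_1\cdots\in L$ if and only if $y_0y_1\cdots\in L$.

Call $k\ge2$ *suitable* if $h(\Sigma^k)=h(\Sigma^{2k})$ and $k$ exceeds every pivotal position. The set $h(\Sigma)$ has an idempotent power in the finite semigroup of subsets. Hence suitable integers exist, and their positive multiples are suitable.

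Fix a suitable $k$, and call the elements of $B=\Sigma^k$ *blocks*. Then $S=h(B)=h(B^+)$ is a semigroup in which every element is the image of a single block. For $u\in B$ put $L_u=\{\gamma\in B^\omega:u\gamma\in L\}$. Factors of words over $B$ always consist of whole blocks.

Let $S^1$ be $S$ with an identity adjoined, and write $s\preceq s'$ if $s\in S^1s'S^1$. This relation is a preorder. An idempotent $f\in S$ is *accepting for $u$* if $z^\omega\in L_u$ for the blocks $z$ with $h(z)=f$. Otherwise it is *rejecting for $u$*. We omit $u$ when it is clear.

By Ramsey's theorem, every $\gamma\in B^\omega$ has a factorization $x_0x_1x_2\cdots$ in which all $x_j$ with $j\ge1$ have the same idempotent image. We call this image a *tail idempotent* of $\gamma$.

**Lemma 5.** *Let $u\in B$ and $\gamma\in B^\omega$, and let $f$ be a tail idempotent of $\gamma$.*

1. *For all $x\in B^*$, we have $x\gamma\in L_u$ if and only if $\gamma\in L_u$.*
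2. *We have $\gamma\in L_u$ if and only if $f$ is accepting.*
3. *Every factor $w$ of $\gamma$ that starts late enough satisfies $f\preceq h(w)$.*

*Proof.* For item 1, write $\gamma=y\gamma'$ with $y\in B$, and choose a block $z$ with $h(z)=h(xy)$. By (∗), replacing $xy$ by $z$ in $uxy\gamma'$ preserves membership. No position after $u$ is pivotal, so we may then change $z$ into $y$ one letter at a time.

Item 2 follows from item 1 and (∗). For item 3, a factor that starts after $x_0$ lies inside some $x_i\cdots x_j$ with $i\ge1$, and this word has image $f$. ∎

Call $u$ *monotone* if, for all idempotents $g\preceq f$ with $f$ accepting for $u$, the idempotent $g$ is also accepting for $u$. A block that is not monotone yields a co-Büchi condition.

**Lemma 6.** *A forgetful $L$ is $G_\delta$ if and only if every $u\in B$ is monotone. If $u$ is not monotone, there are blocks $x\ne y$ such that a word of $\{x,y\}^\omega$ lies in $L_u$ exactly when it contains finitely many $y$.*

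*Proof.* Suppose that $u$ is monotone. Let $I$ be the set of $s\in S$ such that $s\preceq f$ for some accepting idempotent $f$. We claim that $\gamma\in L_u$ if and only if $\gamma$ has arbitrarily late factors with image in $I$. If $\gamma\in L_u$, its Ramsey factorization provides such factors. Conversely, such factors put the tail idempotent in $I$ by Lemma 5(3), so it is accepting by monotonicity.

Thus $L_u$ is $G_\delta$. If all blocks are monotone, the finite union $L=\bigcup_u uL_u$ is $G_\delta$.

Now suppose that $f$ is accepting and $g=pfq$ is a rejecting idempotent, with $p,q\in S^1$. Choose blocks with
$$h(x)=f,\qquad h(y_1)=fq,\qquad h(y_2)=gpf,\qquad h(y)=h(y_1y_2).$$
A word over $\{x,y\}$ that ends in $x^\omega$ lies in $L_u$.

A word with infinitely many $y$ splits into factors $x^jy$, each with image $h(y)$. By (∗), it lies in $L_u$ if and only if $(y_1y_2)^\omega=y_1(y_2y_1)^\omega$ does. Since $h(y_2y_1)=gpffq=g$, it does not.

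In particular $x\neq y$. Moreover $\mathrm{Fin}$ is a continuous preimage of $L$, so $L$ is not $G_\delta$. ∎

### 3.3 Registers

A *register* consists of a block $u$ and elements $e,g,a_0,a_1,b_0,b_1\in S$ such that:

- **(R1)** $e$ and $g$ are idempotents that are rejecting for $u$;
- **(R2)** $a_ce=a_c$ and $a_cb_c=g$ for $c\in\{0,1\}$;
- **(R3)** every idempotent $f\preceq a_0b_1$ is accepting for $u$.

Think of $a_c$ as writing the bit $c$, of $e$ as waiting, and of $b_c$ as claiming that the stored bit is $c$. Correct claims keep a word outside $L$. Claiming 1 infinitely often while 0 is stored puts it in $L$.

**Lemma 7.** *Let $L$ be forgetful and $G_\delta$. Then a register exists if and only if $L$ is not local.*

*Proof.* Assume that $L$ is not local, and let $r=|S|+2$. As $L$ is not $rk$-local, there are $u\in B$, $\alpha\notin L_u$ and $\beta\in L_u$ such that the same factors of $r$ blocks occur infinitely often in $\alpha$ and in $\beta$. By Lemma 6, $u$ is monotone.

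*Choice of $g$.* Let $g_0$ be a tail idempotent of $\alpha$. It is rejecting. Choose $g$ minimal for $\preceq$ among the rejecting idempotents below $g_0$. Thus every rejecting idempotent $f\preceq g$ satisfies $g\preceq f$. Call $w\in B^+$ *admissible* if $g\preceq h(w)$. Factors of admissible words are admissible.

*A long minimal obstruction.* Every late enough factor of $\beta$ with $r$ blocks occurs infinitely often in $\beta$, and hence in $\alpha$. It is admissible by Lemma 5(3). So all late enough factors of $\beta$ with at most $r$ blocks are admissible.

On the other hand, $\beta$ has arbitrarily late factors whose image is an accepting idempotent. They are not admissible, since $u$ is monotone and $g$ is rejecting. Inside a late one, take a shortest factor $w$ that is not admissible. It has more than $r$ blocks. Write $w=xw'y$ with $x,y\in B$. Then $xw'$ and $w'y$ are admissible.

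*Choice of $e$.* The word $w'$ has at least $|S|+1$ blocks, so two of its nonempty prefixes have the same image. Let $w_1$ be the shorter one, and write $w'=w_1w_2$. Then $w_2$ is nonempty, and $h(w_1)s=h(w_1)$ for some $s\in S$. The idempotent power $e$ of $s$ satisfies $h(w_1)e=h(w_1)$.

*The register.* By admissibility there are $p,q,p',q'\in S^1$ with
$$g=p\,h(xw_1)\,h(w_2)\,q=p'\,h(w_1)\,h(w_2y)\,q' .$$
Put
$$a_0=gp\,h(xw_1),\quad b_0=h(w_2)\,qg,\quad a_1=gp'\,h(w_1),\quad b_1=h(w_2y)\,q'g .$$
Then (R2) holds. Since $g=a_0eb_0\preceq e$ and $g$ is rejecting, monotonicity shows that $e$ is rejecting. This gives (R1).

Finally, $a_0b_1=gp\,h(w)\,q'g$. So an idempotent $f\preceq a_0b_1$ satisfies both $f\preceq g$ and $f\preceq h(w)$. If $f$ were rejecting, minimality would give $g\preceq f\preceq h(w)$, and $w$ would be admissible. This proves (R3).

*Converse.* Take a register, and identify each of its elements with a block representing it. Given $k'\ge1$, choose $N\ge k'$ such that $k'$ divides $N+2$, and put $D_{cd}=a_ce^Nb_d$. By (R1)–(R3) and Lemma 5,
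$$u(D_{00}D_{11})^\omega\notin L\qquad\text{and}\qquad u(D_{00}D_{11}D_{01})^\omega\in L .$$
These words have the same first $k'$ letters. In both, every late window of $k'$ letters lies in a segment $e^Nb_da_ce^N$. All these segments start at the same position modulo $k'$. In both words, the recurring values of $(d,c)$ are exactly $(0,1)$ and $(1,0)$. Hence the two words have the same set $\mathrm{Rec}_{k'}$, and $L$ is not $k'$-local. ∎

### 3.4 Deciding the Cases

**Proposition 8.** *Given DPAs for $K$ and $L$, one can decide which case of Theorem 1 holds.*

*Proof.* A language is $j$-bounded if and only if each of its residuals by a word of length $j$ is empty or universal. This is decidable.

Let $Q_n$ be the set of states of $\mathcal A$ reached by words of length $n$. Position $n$ is pivotal if and only if some state of $Q_n$ has two successors that accept different languages. The sequence $(Q_n)$ is ultimately periodic, with computable threshold and period. So we can decide whether $L$ is forgetful and, if it is, compute a suitable $k$.

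We can then compute $S$ and the accepting idempotents for each $u$. By Lemmas 6 and 7, the remaining distinctions are finite checks in $S$. ∎

## 4. Membership Results

**Theorem 9.** *Let $K$ and $L$ be ω-regular. Then $\mathrm{SPS}(K,L)$ is*

1. *in NEXPTIME;*
2. *in EXPTIME if $L$ is $G_\delta$ and forgetful;*
3. *in NP if $L$ is $G_\delta$ and local;*
4. *in P if $K$ is 1-bounded or $L$ is 2-bounded.*

The first three items use the same kind of certificate. They differ in its size and in the cost of checking it.

### 4.1 Witnesses and Schemes

We may extend the vertices of an arena with a finite memory that is updated deterministically along the history. This leaves the tree of histories unchanged, so it preserves the existence of a solution. We always discard unreachable vertices.

An SP game is a *tail game* if all vertices are reachable, $\Omega_0$ is a parity objective, and any two plays with a common suffix have the same payoff. In a tail game, an infinite path from any vertex has a well-defined payoff and is either won or lost: extend it backwards to a play in any way.

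For a set $P$ of payoffs, let $\mathrm{Good}(P)$ be the set of infinite paths that are won, or whose payoff is strictly included in a member of $P$. Let $Z_P$ be the winning region of Player 0 in the zero-sum game with objective $\mathrm{Good}(P)$.

This objective ignores finite prefixes. Hence each vertex of $Z_P$ has a successor in $Z_P$, and each vertex of $Z_P\cap V_1$ has all its successors there. Also, $Z_P\subseteq Z_{P'}$ if each member of $P$ is included in a member of $P'$.

A *witness family* is a finite nonempty set $W$ of won plays such that:

- **(W1)** the longest common prefix of any two distinct plays of $W$ ends in $V_1$;
- **(W2)** all plays of $W$ stay in $Z_P$, where $P=\{\mathrm{pay}(\rho):\rho\in W\}$.

The next lemma restates the method of witnesses and punishments of [3].

**Lemma 10.** *A tail game has a solution if and only if it has a witness family. In that case it has one with at most $2^t$ plays.*

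*Proof.* Let $\sigma_0$ be a solution, and let $P$ be the set of maximal payoffs of consistent plays. Form $W$ by choosing one consistent play for each $p\in P$. These plays are won and satisfy (W1). Every consistent play lies in $\mathrm{Good}(P)$. So the continuation of $\sigma_0$ after a consistent history wins $\mathrm{Good}(P)$ from the last vertex of that history. This gives (W2).

Conversely, let $W$ be a witness family with set of payoffs $P$. Player 0 follows $W$ as long as the history is a prefix of one of its plays. By (W1), this is well defined. If Player 1 leaves these prefixes, he moves to a vertex of $Z_P$ by (W2). Player 0 then switches to a winning strategy for $\mathrm{Good}(P)$.

As $W$ is finite, a play that never leaves its prefixes belongs to $W$. Thus all consistent plays lie in $\mathrm{Good}(P)$. All plays of $W$ are consistent, so the strategy is a solution. ∎

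**Schemes.** A *scheme* is a finite rooted tree with the following data.

- Each node $\eta$ carries a vertex $\mathrm{in}(\eta)$, which is $v_0$ at the root.
- Each inner node $\eta$ also carries a vertex $\mathrm{out}(\eta)\in V_1$. It has at least two children, and their in-vertices are distinct successors of $\mathrm{out}(\eta)$.
- Each leaf $\eta$ carries a payoff $p_\eta$.

Let $P$ be the set of leaf payoffs. The scheme is *valid* if:

- **(V1)** for each inner node $\eta$, the set $Z_P$ contains a path, possibly of length 0, from $\mathrm{in}(\eta)$ to $\mathrm{out}(\eta)$;
- **(V2)** for each leaf $\eta$, the set $Z_P$ contains a won infinite path from $\mathrm{in}(\eta)$ with payoff $p_\eta$.

Concatenating these paths along the branches turns a valid scheme into a witness family. Conversely, a witness family with $r$ plays gives a valid scheme with $r$ leaves. To build it, split the family at the end of its longest common prefix, which ends in $V_1$ by (W1), and recurse on the parts. A scheme with $r$ leaves has fewer than $2r$ nodes.

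**Lemma 11.** *Consider a tail game obtained from an instance of $\mathrm{SPS}(K,L)$ of size $N$ by adding a memory of size at most $2^{\mathrm{poly}(N)}$. The validity of a scheme with at most $2^{\mathrm{poly}(N)}$ nodes can be decided in time $2^{\mathrm{poly}(N)}$.*

*Proof.* To test whether $v\in Z_P$, fix a history that ends in $v$. Take the product of the arena with $t$ copies of $\mathcal A$, where copy $i$ reads $\lambda_i$ and starts in the state reached on this history. The product has exponential size.

On the product, $\Omega_0,\dots,\Omega_t$ are parity objectives with a constant number of priorities each. So $\mathrm{Good}(P)$ is a formula of size $2^{O(t)}$ over $O(t)$ Büchi conditions, and (F1) applies.

Once $Z_P$ is known, (V1) is a reachability test. For (V2), restrict the arena to $Z_P$ and give all vertices to Player 0. Then apply the same method to the objective "won, with payoff $p_\eta$". ∎

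### 4.2 NEXPTIME Membership

*Proof of Theorem 9(1).* Add to the vertices the states of a DPA for $K$ and of $t$ copies of $\mathcal A$. This gives a tail game of exponential size. Guess a scheme with at most $2^t$ leaves, and check it by Lemma 11. The algorithm is correct by Lemma 10. ∎

### 4.3 EXPTIME Membership

We first show that few witnesses suffice for $G_\delta$ objectives.

**Lemma 12.** *Consider a tail game in which $\Omega_1,\dots,\Omega_t$ are $G_\delta$. Let $C$ be strongly connected and let $v\in C$. There is a path $\pi$ from $v$ inside $C$ such that $\mathrm{Inf}(\pi)=C$ and $\mathrm{pay}(\pi)\supseteq\mathrm{pay}(\pi')$ for every infinite path $\pi'$ inside $C$.*

*Proof.* The set $Y$ of infinite paths from $v$ inside $C$ is a nonempty compact metric space.

Suppose that $i\in\mathrm{pay}(\pi')$ for some $\pi'$ inside $C$. The set $\{\pi\in Y:i\in\mathrm{pay}(\pi)\}$ is a continuous preimage of $\Omega_i$, so it is $G_\delta$. It is also dense, because any finite path in $C$ can be continued inside $C$ to the start of $\pi'$ and then along $\pi'$.

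For each $w\in C$, the paths of $Y$ that visit $w$ infinitely often also form a dense $G_\delta$ set. By Baire's theorem, all these sets have a common point. ∎

**Lemma 13.** *Consider a tail game with vertex set $V$ in which $\Omega_1,\dots,\Omega_t$ are $G_\delta$. If it has a witness family, then it has one with at most $|V|$ plays.*

*Proof.* Let $W$ be a witness family with set of payoffs $P$. For each $\rho\in W$, choose a vertex of least priority in $\mathrm{Inf}(\rho)$ and call it the *anchor* of $\rho$. Its priority is even.

For an anchor $v$, let $C_v$ be the union of the sets $\mathrm{Inf}(\rho)$ over the plays $\rho$ with anchor $v$. This set is strongly connected and lies in $Z_P$. Its least priority is that of $v$. Let $\pi_v$ be the path given by Lemma 12 for $C_v$ and $v$. Then $\pi_v$ is won, and its payoff includes that of every play with anchor $v$.

Keep one play for each anchor $v$. Cut it at an occurrence of $v$ after it has separated from all other plays of $W$, and continue with $\pi_v$. The new family consists of at most $|V|$ won plays, satisfies (W1), and stays in $Z_P$. Each member of $P$ is included in a member of the new set $P'$ of payoffs. Hence $Z_P\subseteq Z_{P'}$, which gives (W2). ∎

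*Proof of Theorem 9(2).* Let $k$ be suitable. Let $G'$ be the extension of the arena that remembers:

- the first $k$ and the last $k$ vertices of the history (the whole history while it is shorter);
- the length of the history modulo $k$;
- the state of a DPA for $K$.

Since $k$ is a constant, the vertex set $V'$ of $G'$ has polynomial size.

Take two plays of $G'$ with a common suffix. Under each $\lambda_i$ with $i\ge1$, their labels have the form $ux\gamma$ and $ux'\gamma$, with $u\in B$ and $x,x'\in B^*$. By Lemma 5(1), their payoffs agree. So we have a tail game. The objectives of Player 1 are continuous preimages of $L$, and hence are $G_\delta$.

By Lemmas 10 and 13, a solution exists if and only if some scheme with at most $|V'|$ leaves is valid. Such a scheme is described by polynomially many bits. We enumerate all of them and apply Lemma 11 to each. ∎

### 4.4 NP Membership

*Proof of Theorem 9(3).* Choose a suitable $k$ for which $L$ is $k$-local, and use the same arena $G'$.

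*Payoffs are monotone.* For a play $\rho$ of $G'$, the set $\mathrm{Inf}(\rho)$ determines the first $k$ letters of $\lambda_i(\rho)$ and the set $\mathrm{Rec}_k(\lambda_i(\rho))$, for every $i$. So it determines the payoff. For a strongly connected set $C$, write $\mathrm{pay}(C)$ for the payoff of the paths with $\mathrm{Inf}=C$. It is computable in polynomial time, by running $\mathcal A$ on a lasso whose cycle visits exactly $C$. By Lemma 12, $C\subseteq C'$ implies $\mathrm{pay}(C)\subseteq\mathrm{pay}(C')$.

*Punishment is memoryless.* Call $C$ *dominated* if $\mathrm{pay}(C)$ is strictly included in a member of $P$. By monotonicity, $\mathrm{Good}(P)$ is the union of the parity objective and the co-Büchi objectives "$\mathrm{Inf}\subseteq C$" for dominated $C$. By (F2), one memoryless strategy wins it from all of $Z_P$. The algorithm never constructs this union.

*The algorithm.* Guess a scheme with at most $|V'|$ leaves, and let $P$ be its set of payoffs. Guess also a set $Z\subseteq V'$, a memoryless strategy $\tau$ of Player 0, and a set $C_\eta\subseteq Z$ for each leaf $\eta$. Check the following in polynomial time.

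1. Neither $\tau$ nor Player 1 can move from $Z$ to a vertex outside $Z$. Let $H$ be the graph on $Z$ formed by the edges of $\tau$ and of Player 1.
2. For each odd $d$, consider the subgraph of $H$ induced by the priorities at least $d$. Each of its strongly connected components that contains an edge and a vertex of priority $d$ is dominated.
3. Condition (V1) holds with $Z$ in place of $Z_P$.
4. Each $C_\eta$ is strongly connected and reachable from $\mathrm{in}(\eta)$ inside $Z$. Its least priority is even, and $\mathrm{pay}(C_\eta)=p_\eta$.

Each component in check 2 is the Inf set of a lost path of $H$. Conversely, the Inf set of any lost path of $H$ lies in such a component. By monotonicity, checks 1 and 2 therefore say exactly that $\tau$ keeps the play in $Z$ and wins $\mathrm{Good}(P)$ from there.

If all checks succeed, then $Z\subseteq Z_P$ and the scheme is valid. Conversely, a valid scheme passes the checks with $Z=Z_P$, the strategy given by (F2), and the Inf sets of the paths in (V2). Lemmas 10 and 13 complete the proof. ∎

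### 4.5 The Polynomial Cases

*Proof of Theorem 9(4).* If $K$ is 1-bounded, then $\lambda_0(v_0)$ determines whether all plays are won or all are lost. A solution exists exactly in the first case.

If $L$ is 2-bounded, the first move determines the payoff. Call a successor $v$ of $v_0$ *winning* if Player 0 can enforce $\Omega_0$ after the history $v_0v$. This is a parity game with a fixed number of priorities, so it is decidable in polynomial time. If $v_0\in V_0$, a solution exists if and only if some successor is winning. If $v_0\in V_1$, a solution exists if and only if every successor with maximal payoff is winning. ∎

## 5. Hardness Results

**Theorem 14.** *Let $K$ and $L$ be ω-regular, with $K$ not 1-bounded. Then $\mathrm{SPS}(K,L)$ is*

1. *NP-hard if $L$ is not 2-bounded;*
2. *EXPTIME-hard if $L$ is $G_\delta$ and forgetful, but not local;*
3. *NEXPTIME-hard if $L$ is not $G_\delta$ or not forgetful.*

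In all three reductions, $v_0$ belongs to Player 1 and has no incoming edge. The owner of a vertex with a single successor is irrelevant. We use two conventions.

**Word Labels.** Each vertex has a positive, polynomially bounded *length*, and each objective of Player 1 labels it with a word of that length. The vertex $v_0$ has length 1. To obtain letter labels, replace each vertex by a path of that length, whose last vertex inherits the owner and the outgoing edges. Plays and strategies correspond bijectively.

**The Objective of Player 0.** In each reduction, the first move decides whether a play is won. Such an objective can be given type $K$. Since $K$ is not 1-bounded, there are ultimately periodic words $\kappa_1\in K$ and $\kappa_0\notin K$ with the same first letter. Add a memory of constant size that holds the outcome $c\in\{0,1\}$ fixed by the first move and the current position in a lasso for $\kappa_c$. Then label the vertices so that the play spells $\kappa_c$.

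### 5.1 NP-Hardness

We check that the reduction of [3] from Set Cover [10] works for every $L$ that is not 2-bounded.

*Proof of Theorem 14(1).* Let $U_1,\dots,U_m\subseteq\{1,\dots,n\}$ and a budget $1\le b\le m$ be given. From $v_0$, Player 1 moves to a vertex $d\in V_1$ or to one of $c_1,\dots,c_b\in V_0$.

- Plays through $d$ are lost. Its successors are $n$ leaves with payoffs $\{1\},\dots,\{n\}$.
- Plays through $c_j$ are won. Its successors are $m$ leaves with payoffs $U_1\cup\{n+1\},\dots,U_m\cup\{n+1\}$.

A strategy chooses one set at each $c_j$. It is a solution exactly when the chosen sets cover $\{1,\dots,n\}$.

It remains to realize these payoffs. Some $w\in\Sigma^2$ has a residual that is neither empty nor universal. So there are words $wx_1y_1^\omega\in L$ and $wx_0y_0^\omega\notin L$, and we may assume $|x_0|=|x_1|\ge1$ and $|y_0|=|y_1|$. Let the first two vertices of each play spell $w$, and let each leaf lead to its own vertex with a self-loop. For each objective, label the leaf and its loop by $x_1,y_1$ if the objective should hold there, and by $x_0,y_0$ otherwise. ∎

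### 5.2 EXPTIME-Hardness

We use the equality APSPACE = EXPTIME [8] in the following form. It is EXPTIME-hard to decide whether an alternating Turing machine accepts, when it works on $m$ binary cells with given initial content $w\in\{0,1\}^m$ and all its computations halt. We assume that each non-halting state has a transition on each symbol, and that a move off the tape leaves the head in place. The machine starts in state $q_0$ on cell 1.

**Intuition of the Reduction.** The arena stores only the state and the head position. Player 0 announces the symbol under the head. Two copies of the register for each cell detect his false announcements. As finitely many errors do not affect the payoff, Player 1 may restart the simulation at any step.

**Arena.** From $v_0$, Player 1 chooses one of two entry vertices. The first leads to a sink with a self-loop, and that play is won. The second leads to the *simulation*, where all plays are lost.

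The simulation begins with a vertex $\mathit{init}$, followed by $(q_0,1)$. Some of its vertices are *accesses*. An access concerns a cell, *claims* a bit and *writes* a bit.

- The vertex $(q,i)$ belongs to Player 1. He may always *restart*. If $q$ is not halting, he may also *continue*.
- If he continues, Player 0 chooses a bit $c$. Then a transition of $q$ on $c$ is chosen, by Player 0 if $q$ is existential and by Player 1 otherwise. Suppose it writes $c'$ and leads to state $q'$ and position $i'$. The play visits an access to cell $i$ that claims $c$ and writes $c'$, and moves on to $(q',i')$.
- If he restarts, then for $i=1,\dots,m$ in turn, Player 0 chooses between two accesses to cell $i$. They claim 0 and 1 respectively, and both write $w_i$. The play then moves to $(q_0,1)$.

This arena has polynomial size. Along a play, the *content* of cell $i$ is the last bit written to it, initially $w_i$. An access is *false* if its claim differs from the content just before it. An *error* is a false access or a visit to a vertex $(q,i)$ with $q$ rejecting.

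**Objectives.** Take a register from Lemma 7. The entry vertices have length $k-1$, and for every objective they spell $u$ together with $v_0$. All later vertices have length $k$. We label them by elements of $S$, each of which stands for a block with that image.

Player 1 has an objective $\star$ and objectives $(i,d)$ for $1\le i\le m$ and $d\in\{0,1\}$. Below, $\oplus$ is addition modulo 2.

- Objective $(i,d)$ labels $\mathit{init}$ by $a_{w_i\oplus d}$. It labels an access to cell $i$ that claims $c$ and writes $c'$ by $b_{c\oplus d}\,a_{c'\oplus d}$. It labels the rest of the simulation by $e$, and the sink by $g$.
- Objective $\star$ labels the sink, and the vertices $(q,i)$ with $q$ rejecting, by $a_0b_1$. It labels the rest of the simulation by $g$.

**Lemma 15.** *The play to the sink has payoff $\{\star\}$. A simulation play without errors has empty payoff. A simulation play with infinitely many errors has nonempty payoff.*

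*Proof.* By Lemma 5 and (R3), a word lies in $L_u$ if it has arbitrarily late factors whose image is $\preceq a_0b_1$. Together with (R1), this proves the first claim. It also shows that $\star$ holds in the simulation exactly when rejecting states are visited infinitely often.

Suppose there is no error, and consider the word read by $(i,d)$ after $u$. By (∗), we may split the label of each access to cell $i$ into its two factors. The word then consists of groups $a_ce^jb_c$, possibly followed by a final $a_ce^\omega$. Each group has image $g$ by (R2). So $g$ or $e$ is a tail idempotent, and the objective fails by (R1).

Suppose there are infinitely many false accesses. Then for some $i$ and $c$, infinitely many accesses to cell $i$ claim $1-c$ while the content is $c$. Consider the factor read by objective $(i,c)$ from the preceding write to such an access, both included. Its image lies in $S^1a_0e^jb_1S^1=S^1a_0b_1S^1$ for some $j$. These factors start arbitrarily late, so objective $(i,c)$ holds. ∎

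*Proof of Theorem 14(2).* The only won play has payoff $\{\star\}$, and it is consistent with every strategy. Hence a strategy is a solution if and only if all its consistent simulation plays have empty payoff.

Suppose that the machine accepts. Player 0 always claims the true content, and follows an accepting strategy of the machine from the beginning and after each restart. No error occurs, so this is a solution by Lemma 15.

Suppose that the machine rejects, and fix any strategy of Player 0. After $\mathit{init}$ and after each restart, the play represents the initial configuration. From there, Player 1 follows a universal strategy that forces rejection. If Player 0 makes a false claim, Player 1 completes that step arbitrarily and restarts. Otherwise a rejecting state is reached after finitely many steps, and he restarts there.

The resulting consistent play has infinitely many errors. Its payoff is nonempty by Lemma 15, so the strategy is not a solution. ∎

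### 5.3 A Succinct Covering Problem

For arbitrary types we need a reduction in which each objective depends on the choice made for a single variable. We obtain it from a succinct form of vertex cover in tripartite hypergraphs.

An instance of *Succinct Triple Cover* consists of an integer $n\ge1$, a 3-CNF formula $\varphi$ over $X=\{x_1,\dots,x_m\}$, and disjoint sets $Y_1,Y_2,Y_3\subseteq X$ of size $n+1$. A *cover* is a triple $(A_1,A_2,A_3)$ with two properties:

- each $A_j$ is a nonempty set of at most $2^n$ valuations of $Y_j$;
- for every valuation $\nu$ satisfying $\varphi$, there is a $j$ with $\nu|_{Y_j}\in A_j$.

The question is whether a cover exists.

**Lemma 16.** *Succinct Triple Cover is NEXPTIME-hard.*

*Proof.* We reduce from oracle-3-satisfiability, which is NEXPTIME-complete [1]. Its input is a Boolean formula $\Psi(z,w_1,w_2,w_3,c_1,c_2,c_3)$, where $z$ is a tuple of variables, each $w_j$ is a tuple of $n$ variables, and each $c_j$ is one variable. It asks whether some $F:\{0,1\}^n\to\{0,1\}$ makes $\Psi(z,w_1,w_2,w_3,F(w_1),F(w_2),F(w_3))$ true for all $z,w_1,w_2,w_3$. We may assume $n\ge1$.

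View a valuation of $Y_j$ as a pair $(w_j,c_j)$. Call a triple of such pairs an *edge* if one of the following holds:

- **(E1)** $w_j=w_{j'}$ and $c_j\ne c_{j'}$ for some $j\neq j'$;
- **(E2)** $\Psi(z,w_1,w_2,w_3,1-c_1,1-c_2,1-c_3)$ is false for some $z$.

Using $z$ and one auxiliary variable per gate, we build in polynomial time a 3-CNF formula $\varphi$ whose satisfying valuations restrict exactly to the edges.

Suppose that $F$ exists, and let each $A_j$ be its graph. An edge of kind (E1) is covered, because one of $c_j,c_{j'}$ equals $F(w_j)$. An uncovered edge of kind (E2) would have $1-c_j=F(w_j)$ for all $j$, contrary to the choice of $F$.

Conversely, take a cover. Each $A_j$ omits some pair, since there are $2^{n+1}$ pairs. Fix $w$ and $j\ne j'$. Form the edge with $(w,0)$ in place $j$, with $(w,1)$ in place $j'$, and with an omitted pair in the third place. It is covered, so
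$$(w,0)\in A_j\quad\text{or}\quad(w,1)\in A_{j'} .$$

Let $J_c(w)=\{j:(w,c)\in A_j\}$. If neither $J_0(w)$ nor $J_1(w)$ is $\{1,2,3\}$, the displayed condition forces both to omit exactly one index, the same one. Hence $|J_0(w)|+|J_1(w)|\ge3$, with equality only if one set is full and the other is empty.

The sum of these numbers over all $w$ is at most $3\cdot2^n$, so equality holds for every $w$. Thus $A_1=A_2=A_3$ is the graph of a function $F$. If $F$ falsified $\Psi$ at $z,w_1,w_2,w_3$, then the pairs $(w_j,1-F(w_j))$ would form an uncovered edge of kind (E2). ∎

### 5.4 NEXPTIME-Hardness

Fix an instance of Succinct Triple Cover. Player 1 has one objective for each of the $2m$ literals, so a payoff is a set of literals. We identify a valuation with the set of literals that it makes true.

**Arena.** From $v_0$, Player 1 enters one of the *tracks* $T_0,T_1,T_2,T_3$, or a track $T_C$ for a clause $C$ of $\varphi$. Plays in $T_0$ are lost, and all others are won.

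A track begins with an entry vertex and $n$ levels of two vertices each, with all edges between consecutive levels. These vertices belong to Player 1 and provide exactly $2^n$ paths to the first of $m$ *stages*.

Stage $i$ consists of a choice vertex followed by one or two *options*, which lead to the next stage. Each option is a subset of $\{x_i,\neg x_i\}$.

- In $T_0$, Player 1 chooses between $\{x_i\}$ and $\{\neg x_i\}$.
- In $T_j$ with $j\in\{1,2,3\}$, Player 0 chooses between $\{x_i\}$ and $\{\neg x_i\}$ if $x_i\in Y_j$. Otherwise the only option is $\{x_i,\neg x_i\}$.
- In $T_C$, the only option is $\{x_i,\neg x_i\}\setminus C$.

**Objectives.** There are two versions of the game. In both, we arrange the following property.

> **(O)** A literal $\ell$ of $x_i$ lies in the payoff if and only if, from some visit to stage $i$ on (that visit included), the options taken at stage $i$ contain $\ell$.

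*Version 1: $L$ is forgetful but not $G_\delta$.* In each track, stage $m$ leads back to stage 1. Take $u,x,y$ from Lemma 6. Entry vertices have length $k-1$ and spell $u$ together with $v_0$. All later vertices have length $k$. The objective of a literal $\ell$ of $x_i$ labels by $y$ the options of stage $i$ that do not contain $\ell$. It labels all other vertices of length $k$ by $x$. Lemma 6 gives (O).

*Version 2: $L$ is not forgetful.* Each stage is visited once. Take the words of Lemma 4, and write $\gamma=\gamma_1\gamma_2^\omega$ with $\gamma_1,\gamma_2$ nonempty. Stage $m$ leads to a vertex of length $|\gamma_1|$, followed by a vertex of length $|\gamma_2|$ with a self-loop. Put
$$N_i=|yy'|+(n+1+2i)\,|z| .$$
The choice vertex of stage 1 has length $N_1-n-2\ge1$. The other choice vertices have length $2|z|-1$, and all remaining vertices have length 1. On every play, the option of stage $i$ is then at position $N_i$.

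For a literal $\ell$ of $x_i$, label the vertices so that each play spells $yz^{n+1+2i}y'c\,\gamma$. Here $c=c_1$ if the option taken at stage $i$ contains $\ell$, and $c=c_0$ otherwise. This is possible for two reasons: only the letter at position $N_i$ depends on the play, and the word has period $|\gamma_2|$ by the time the self-loop is reached. Lemma 4 gives (O).

**Payoffs of Plays.** For a valuation $\mu$ of $Y_j$, let $\mathrm{cube}(\mu)$ consist of $\mu$ and both literals of every variable outside $Y_j$. Property (O) has the following consequences in both versions.

1. Every payoff in $T_0$ is included in a valuation of $X$. Every valuation of $X$ is the payoff of a play in $T_0$. All these plays are consistent with every strategy.
2. Plays in $T_C$ are consistent with every strategy, and their payoff is the set of literals outside $C$. This payoff includes a valuation $\nu$ of $X$ exactly when $\nu$ falsifies $C$. The inclusion is then strict, since $m\ge6$ gives $2m-3>m$.
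3. For $j\in\{1,2,3\}$, each strategy has exactly $2^n$ consistent plays in $T_j$, because Player 1 has no choice once the stages begin. The payoff of each is included in $\mathrm{cube}(\mu)$ for some valuation $\mu$ of $Y_j$. By always choosing according to $\mu$, Player 0 obtains exactly $\mathrm{cube}(\mu)$. He may pick $\mu$ separately for each of these plays.
4. A valuation $\nu$ of $X$ is included in $\mathrm{cube}(\mu)$ exactly when $\nu|_{Y_j}=\mu$. The inclusion is then strict, since $Y_j\ne X$.

*Proof of Theorem 14(3).* One of the two versions applies, and it can be built in polynomial time. By Lemma 16, it suffices to show that a solution exists if and only if a cover exists.

Given a cover, Player 0 uses the $2^n$ plays of $T_j$ to obtain $\mathrm{cube}(\mu)$ for every $\mu\in A_j$. The payoff of a lost play is included in some valuation $\nu$. If $\nu$ falsifies a clause $C$, it is strictly included in the payoff of $T_C$. Otherwise $\nu|_{Y_j}\in A_j$ for some $j$, and $\nu$ is strictly included in the payoff of a consistent play in $T_j$. So the strategy is a solution.

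Conversely, take a solution. For each consistent play in $T_j$, with $j\in\{1,2,3\}$, choose a valuation of $Y_j$ whose cube includes the payoff of that play. Let $A_j$ be the set of chosen valuations, so that $1\le|A_j|\le2^n$.

Let $\nu$ satisfy $\varphi$. It is the payoff of a lost consistent play, so it is strictly included in the payoff of some consistent play. By items 1 and 2, that play lies neither in $T_0$ nor in a track $T_C$. It therefore lies in some $T_j$ with $j\in\{1,2,3\}$, and item 4 gives $\nu|_{Y_j}\in A_j$. Thus $(A_1,A_2,A_3)$ is a cover. ∎

This completes the proof of Theorem 14, and with it the proof of Theorem 1.

## 6. Conclusion

We have classified the SPS problem for all fixed ω-regular types of objectives. Outside the degenerate polynomial cases, the complexity depends only on the type of the follower. A type that can record one bit arbitrarily late, or express a co-Büchi condition, gives NEXPTIME-completeness. For all other types, polynomially many witnesses suffice. The problem is then EXPTIME-complete if the type can simulate a memory cell, and NP-complete if it cannot.

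The classification concerns fixed types and an unbounded number of objectives. It does not cover arbitrary infinite families of types supplied with the input, and we leave that question open. It would also be interesting to find similar classifications for Pareto-rational verification and for rational synthesis.

## References

[1] L. Babai, L. Fortnow, C. Lund. Non-deterministic exponential time has two-prover interactive protocols. *Computational Complexity* 1, 1991.

[2] T. Brihaye, V. Bruyère, G. Reghem. Stackelberg-Pareto synthesis with quantitative reachability objectives. arXiv:2308.09443.

[3] V. Bruyère, B. Fievet, J.-F. Raskin, C. Tamines. Stackelberg-Pareto synthesis (extended version). arXiv:2203.01285. Journal version: *ACM Transactions on Computational Logic* 25(2), article 14, 2024. Section numbers refer to the arXiv version.

[4] V. Bruyère, C. Grandmont, J.-F. Raskin. As soon as possible but rationally. arXiv:2403.00399.

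[5] V. Bruyère, J.-F. Raskin, C. Tamines. Stackelberg-Pareto synthesis. *CONCUR 2021*, LIPIcs 203, article 27.

[6] V. Bruyère, J.-F. Raskin, C. Tamines. Pareto-rational verification. arXiv:2202.13485.

[7] J. A. Brzozowski, I. Simon. Characterizations of locally testable events. *Discrete Mathematics* 4, 1973.

[8] A. K. Chandra, D. C. Kozen, L. J. Stockmeyer. Alternation. *Journal of the ACM* 28, 1981.

[9] R. Condurache, E. Filiot, R. Gentilini, J.-F. Raskin. The complexity of rational synthesis. *ICALP 2016*.

[10] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.

[11] O. Kupferman, G. Perelli, M. Y. Vardi. Synthesis with rational environments. *Annals of Mathematics and Artificial Intelligence* 78, 2016.

[12] L. H. Landweber. Decision problems for ω-automata. *Mathematical Systems Theory* 3, 1969.

[13] D. Lind, B. Marcus. *An Introduction to Symbolic Dynamics and Coding*. Cambridge University Press, 1995.

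[14] D. Perrin, J.-É. Pin. *Infinite Words*. Elsevier, 2004.

[15] T. J. Schaefer. The complexity of satisfiability problems. *STOC 1978*.

[16] H. Straubing. *Finite Automata, Formal Logic, and Circuit Complexity*. Birkhäuser, 1994.

[17] H. Völzer, D. Varacca. Defining fairness in reactive and concurrent systems. *Journal of the ACM* 59, 2012.

[18] W. Zielonka. Infinite games on finitely coloured graphs with applications to automata on infinite trees. *Theoretical Computer Science* 200, 1998.
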